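\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\e}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Ut}{\tilde U}
\newcommand{\Ub}{\bar U}
\newcommand{\ut}{\tilde u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Simultaneous diagonalization in the noisy setting: a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kuleshov, Chaganty and Liang showed that, for small noise, the Jacobi method started from the eigenvectors of one matrix attains Cardoso's perturbation bound for the joint diagonalizer. We prove this from one observation: each rotation lowers the sum of the absolute Jacobi angles by at least half the distance that it moves the iterate. The proof derives Cardoso's bound along the way, allows any order of rotations, and covers low-rank matrices.
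\end{abstract}

\section{Introduction}

Suppose that we observe symmetric matrices
\begin{align}
M_l = U\La_l U^\top + \e R_l, \qquad l=1,\dots,L, \label{eq:model}
\end{align}
where $U\in\mathbb R^{d\times k}$ has orthonormal columns, the $\La_l$ are diagonal, and $\|R_l\|\le 1$. The Jacobi method estimates $U$ by plane rotations, each chosen to make the off-diagonal entries of the whole family as small as possible.

Cardoso \cite{cardoso94} computed the first-order error of the best joint diagonalizer. To use his bound, one must know that the algorithm reaches a point where it applies. The main theoretical result of Kuleshov, Chaganty and Liang \cite[Lemma 4]{kcl} says that it does, if $\e$ is small and the algorithm starts from the eigenvectors of a single matrix.

This note gives a short proof. Near the solution, a rotation sets its own Jacobi angle to zero and hardly changes the others. The sum of the absolute angles therefore bounds the distance that remains to be travelled, and the iterates converge. At the limit all angles vanish, and to first order this is Cardoso's formula. Besides calculus, we use only Weyl's inequality for eigenvalues.

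Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:low} discusses the low-rank and asymmetric algorithms. The statement in \cite{kcl} also mentions Afsari's non-orthogonal bound, which the proof there does not treat. Section~\ref{sec:non} shows that this bound can fail for Jacobi, and proves it for the non-orthogonal algorithm QRJ1D.

\section{Background}

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices. Let $\lambda_i=((\La_l)_{ii})_{l=1}^L$ for $i\le k$, and $\lambda_i=0$ for $k<i\le d$. For a matrix $V$ with columns $v_1,\dots,v_d$, put
\[
a_{ij}=(v_i^\top M_lv_j)_{l=1}^L\in\mathbb R^L,
\qquad F(V)=\sum_{i\ne j}\|a_{ij}\|^2 .
\]
Let $\Delta_{ij}=e_ie_j^\top$, and let $G_{ij}(s)=\exp(s(\Delta_{ij}-\Delta_{ji}))$ be a Givens rotation. For a pair $p=(i,j)$, the function $s\mapsto F(VG_p(s))$ has period $\pi/2$. The \emph{Jacobi angle} $\theta_p(V)$ is its minimizer, taken as usual in $[-\pi/4,\pi/4]$. A \emph{Jacobi step} on $p$ replaces $V$ by $VG_p(\theta_p(V))$. We take steps on the pairs
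\[
P=\{(i,j): 1\le i<j\le d,\ i\le k\}.
\]
When $k\ge d-1$ these are all the pairs. Otherwise they are the pairs visited by the low-rank method of \cite{kcl}.

The initial point $V_0$ is an orthonormal eigenbasis of one matrix $M=\sum_l w_lM_l$, with the $k$ eigenvalues of largest magnitude listed first. The noiseless eigenvalues of $M$ are $\mu_i=\ip{w}{\lambda_i}$, and we assume
\begin{align}
\mu_i\ne\mu_j\quad\text{for all }(i,j)\in P. \label{eq:gap}
\end{align}
The proof in \cite{kcl} assumes distinct eigenvalues, which implies \eqref{eq:gap}. The matrix $M$ may be one of the $M_l$. It may also be a random combination: for Gaussian $w$, \eqref{eq:gap} holds almost surely if $\lambda_i\ne\lambda_j$ on $P$.

An \emph{extension} of $U$ is an orthogonal matrix $\Ub=(u_1,\dots,u_d)$ whose first $k$ columns form $U$. Put $r_{ij}=(u_i^\top R_lu_j)_{l=1}^L$. Cardoso's matrix $E$ has entries
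\[
E_{ij}=-E_{ji}=\frac{\ip{\lambda_i-\lambda_j}{r_{ij}}}{\|\lambda_i-\lambda_j\|^2},
\qquad (i,j)\in P,
\]
and is zero elsewhere. For $j\le k$, the vector $\sum_iE_{ij}u_i$ does not depend on the extension. Indeed, the terms with $i>k$ add up to $-(I-UU^\top)\sum_l(\La_l)_{jj}R_lu_j/\|\lambda_j\|^2$.

Until Section~\ref{sec:non}, the constants in $O(\cdot)$ and the threshold for ``small $\e$'' depend only on $d$, $L$, $w$ and the $\lambda_i$. In particular, they are uniform in the $R_l$.

\subsection{Previous work}

The simultaneous Jacobi method is due to Bunse-Gerstner, Byers and Mehrmann \cite{bbm} and to Cardoso and Souloumiac \cite{cs}. The latter found the closed form of the angle, which we rederive below. He and Kressner \cite{hk} analyze the accuracy of diagonalizing one random combination.

The argument of \cite{kcl} has nine lemmas. It traps the iterates in level sets around perturbed local minima and then invokes Cardoso's expansion. Convergence is inferred there from compactness, which by itself gives only a convergent subsequence. We prove convergence of the whole sequence.

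Two general theories are close to this problem. The first is the local theory of nonlinear Gauss--Seidel and coordinate descent \cite{or,bezdek}. To apply it here, one would construct a nondegenerate perturbed minimum, bound the spectral radius of a linearized sweep, check that the basin of attraction is uniform in $\e$, and expand the minimum in $\e$. The second uses the \L{}ojasiewicz inequality, and gives convergence for variants of Jacobi with gradient-based pivoting or a proximal term \cite{luc,ulc}. Our proof uses neither theory. It examines a single step, and it does not need to know in advance that a nearby minimum exists or is isolated.

Two known ideas enter. Near an exact diagonalizer, different rotations do not interact to first order. This underlies the quadratic convergence results of H\"uper \cite{huper} and of Kleinsteuber and Shen \cite{ks}. Also, relaxing one equation of a diagonally dominant linear system lowers a weighted $\ell_1$ norm of the residual; see Frommer and Szyld \cite[inequality (24)]{fs}. We apply a nonlinear form of that inequality, with the Jacobi angles as the residual.

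\section{Convergence in the orthogonal setting}
\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:gap} and let $\e$ be small. Starting from $V_0$, take Jacobi steps on the pairs in $P$, in any order in which each pair occurs infinitely often. Then the iterates converge to an orthogonal matrix $\Ut$. Up to order and signs, its columns satisfy
\begin{align}
\ut_j=u_j-\e\sum_{i=1}^dE_{ij}u_i+O(\e^2),\qquad j\le k. \label{eq:main}
\end{align}
In particular, Cardoso's bound holds:
\[
\|\ut_j-u_j\|=\e\Big(\sum_{i=1}^dE_{ij}^2\Big)^{1/2}+O(\e^2).
\]
\end{theorem}

\subsection{Initialization}

The first lemma is the usual perturbation bound for eigenvectors.

\begin{lemma}[Starting point]\label{lem:start}
Let $V$ be orthogonal, and let the off-diagonal entries of $V^\top MV$ be $O(\e)$. Then, up to the order and signs of its columns, $V=\Ub+O(\e)$ for some extension $\Ub$.
\end{lemma}

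\begin{proof}
Take any extension and put $Q=\Ub^\top V$. Then $Q^\top\diag(\mu)Q=D+O(\e)$ with $D$ diagonal. By Weyl's inequality, the sorted eigenvalues of two symmetric matrices differ by at most the norm of their difference. So we can order the columns to make $D=\diag(\mu)+O(\e)$. Multiplying by $Q$ gives $(\mu_i-\mu_j)Q_{ij}=O(\e)$. By \eqref{eq:gap}, $v_j=\pm u_j+O(\e)$ for $j\le k$. Gram--Schmidt applied to $u_1,\dots,u_k,v_{k+1},\dots,v_d$ now gives the required extension. \qed
\end{proof}

Apply the lemma to $V_0$. If $k<d$, then $\mu_1,\dots,\mu_k$ are nonzero, so the reordering keeps the first $k$ columns in front. Relabeling columns and changing their signs only relabels the steps and changes the signs of the angles. Replacing $M_l$ by $\Ub^\top M_l\Ub$ and $V$ by $\Ub^\top V$, we may thus assume
\[
\Ub=I,\qquad V_0=I+O(\e).
\]
We regard the angles as functions of $V$ and of the noise $N=(\e R_l)_{l=1}^L$.

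\subsection{One Jacobi step}

The next lemma contains the only computation in the proof.

\begin{lemma}[The angle]\label{lem:angle}
For $(i,j)\in P$, the angle $\theta_{ij}$ is unique and is a smooth function of $(V,N)$ near $(I,0)$. For orthogonal $V=I+X$,
\begin{align}
\theta_{ij}(V)=-X_{ij}-\e E_{ij}+O(\|X\|^2+\e^2). \label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a_{ij}$ and $h=a_{ii}-a_{jj}$. Rotation by $s$ preserves $\|a_{mi}\|^2+\|a_{mj}\|^2$ for $m\ne i,j$, and it turns $a$ into $a\cos2s+\frac12h\sin2s$. Hence
\[
F(VG_{ij}(s))=\text{const}-\big(\tfrac14\|h\|^2-\|a\|^2\big)\cos4s+\ip ah\sin4s .
\]
At $(I,0)$ we have $a=0$ and $h=\lambda_i-\lambda_j\ne0$. So nearby $\|h\|>2\|a\|$, and the unique minimizer is the smooth function
\begin{align}
\theta_{ij}=-\frac14\arctan\frac{4\ip ah}{\|h\|^2-4\|a\|^2}. \label{eq:angle}
\end{align}
By \eqref{eq:model}, $h=\lambda_i-\lambda_j+O(\|X\|+\e)$ and
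\begin{align}
a=X_{ij}\lambda_i+X_{ji}\lambda_j+\e r_{ij}+O(\|X\|^2+\e^2). \label{eq:a}
\end{align}
Orthogonality gives $X+X^\top=-X^\top X$, so $X_{ji}=-X_{ij}+O(\|X\|^2)$. Substitution in \eqref{eq:angle} yields \eqref{eq:lin}. \qed
\end{proof}

We measure progress by the sum of the absolute angles,
\[
\Phi(V)=\sum_{p\in P}|\theta_p(V)| .
\]

\begin{lemma}[Descent]\label{lem:descent}
There is a constant $\rho>0$ with the following property. Let $\e\le\rho$, and let $V$ be orthogonal with $\|V-I\|+2\Phi(V)\le\rho$. Then a Jacobi step $V\mapsto V^+$ on any $p\in P$ satisfies
\begin{align}
\|V^+-V\|\le|\theta_p(V)|\le2\Phi(V)-2\Phi(V^+). \label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Put $\partial_p\theta_q(V)=\frac{d}{ds}\theta_q(VG_p(s))|_{s=0}$. For $q\in P\setminus\{p\}$, entry $q$ of $G_p(s)-I$ is zero, so \eqref{eq:lin} shows that $\partial_p\theta_q$ vanishes at $(I,0)$. By continuity, we can choose $\rho$ so that the angles are smooth and
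\[
\sum_{q\ne p}|\partial_p\theta_q|\le\tfrac12\quad\text{for all }p\in P
\]
throughout the region $\|V-I\|\le\rho$, $\e\le\rho$.

The step follows the arc $VG_p(s)$, with $s$ between $0$ and $\theta_p(V)$. Since $\|VG_p(s)-V\|\le|s|\le\Phi(V)$, the arc stays in this region. So the angles other than $\theta_p$ change by at most $\frac12|\theta_p(V)|$ in total. The angle $\theta_p$ becomes zero, because $V^+$ already minimizes $F$ along this rotation. Thus $\Phi$ falls by at least $\frac12|\theta_p(V)|$. \qed
\end{proof}

\subsection{The limit}

\begin{proof}[of Theorem~\ref{thm:main}]
By \eqref{eq:lin}, $\|V_0-I\|+2\Phi(V_0)=O(\e)$, which is at most $\rho$ for small $\e$. By \eqref{eq:descent}, a step cannot increase $\|V-I\|+2\Phi(V)$. So Lemma~\ref{lem:descent} applies to every iterate $V_t$, and summing \eqref{eq:descent} gives
\[
\sum_{t\ge0}\|V_{t+1}-V_t\|\le2\Phi(V_0)=O(\e).
\]
Hence $V_t$ converges to an orthogonal matrix $\Ut=I+X$ with $X=O(\e)$.

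Each $\theta_p$ vanishes at infinitely many iterates, and therefore at $\Ut$. Now \eqref{eq:lin} reads $X_{ij}=-\e E_{ij}+O(\e^2)$ for $(i,j)\in P$. Since $X+X^\top=O(\e^2)$, the same holds for the transposed entries and on the diagonal. These entries include the first $k$ columns, which proves \eqref{eq:main}. \qed
\end{proof}

The introduction of \cite{kcl} also announces that the global minimizer is attained. In full rank this follows from the same lemmas.

\begin{corollary}[Global optimality]
If $k=d$, then $\Ut$ is the global minimizer of $F$ over orthogonal matrices. The minimizer is unique up to the order and signs of its columns.
\end{corollary}

\begin{proof}
A global minimizer $W$ has $F(W)\le F(I)=O(\e^2)$. By Lemma~\ref{lem:start} we may take $W=I+O(\e)$, and by minimality all its angles vanish. Give skew-symmetric matrices $Y$ the coordinates $(Y_p)_{p\in P}$, and consider the map $Y\mapsto(Y_p+\theta_p(\exp Y))_{p\in P}$. By \eqref{eq:lin}, its derivative in $Y$ vanishes at $(Y,N)=(0,0)$. So for small $\e$ it is $\frac12$-Lipschitz on a fixed ball around $0$. It fixes both $\log W$ and $\log\Ut$, which are therefore equal. \qed
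\end{proof}

\section{Low-rank and asymmetric matrices}
\label{sec:low}

\subsection{Low-rank matrices}

When $k\le d-2$, the noiseless minimizers are not isolated, so the proof in \cite{kcl} does not apply. Theorem~\ref{thm:main} covers this case for sweeps over $P$. The low-rank algorithm of \cite{kcl} also sorts the columns to bring the $k$ factors to the front. We omit the sorting, since our initial point already has them there.

One may instead run the ordinary row-by-row sweep, which visits $P$ and then the pairs with $k<i<j$. We do not claim that the iterates then converge: for block-diagonal noise, the extra steps run Jacobi on an arbitrary family of matrices, and the smallness of $\e$ plays no role. The error bound still holds, from the first sweep on.

\begin{proposition}[Full sweeps]
Assume \eqref{eq:gap}, let $k\le d$, and let $\e$ be small. After each full row-by-row sweep from $V_0$, the first $k$ columns satisfy \eqref{eq:main}, uniformly in the number of sweeps.
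\end{proposition}

\begin{proof}
Suppose that a sweep starts with $\|v_j-u_j\|\le\delta$ for $j\le k$, where $\delta\ge\e$ is small. Gram--Schmidt gives an extension in whose coordinates $V=I+X$ with $X=O(\delta)$. By \eqref{eq:lin}, a step on $p\in P$ has angle $O(\delta)$ and sets $X_p$ to $-\e E_p+O(\delta^2)$. It changes every other $X_q$, $q\in P$, by $O(\delta^2)$. After these $|P|$ steps, \eqref{eq:main} holds with error $O(\delta^2)$, and the rest of the sweep leaves the first $k$ columns alone.

The next sweep therefore starts with $\|v_j-u_j\|\le C(\e+\delta^2)$, where $C\ge1$ does not depend on $\delta$. Take $\delta=K\e$, with $K\ge2C$ large enough to cover $V_0$. For small $\e$ we have $C(\e+\delta^2)\le\delta$, and induction completes the proof. \qed
\end{proof}

\subsection{Asymmetric matrices}

Let $M_l=U\La_lU'^\top+\e R_l$, where $U$ and $U'$ both have orthonormal columns. Following \cite{kcl}, form the symmetric matrices
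$\left(\begin{smallmatrix}0&M_l^\top\\M_l&0\end{smallmatrix}\right)$.
They have the form \eqref{eq:model}, with the $2k$ factors $(u_j',\pm u_j)/\sqrt2$ and the weights $\pm\lambda_j$. Theorem~\ref{thm:main} applies to them whenever $|\mu_1|,\dots,|\mu_k|$ are distinct and nonzero.

\section{Non-orthogonal setting}
\label{sec:non}

Now let $k=d\ge2$ and let $U$ be any invertible matrix; constants may depend on $U$. Assume that the $\lambda_i$ are pairwise linearly independent, which is what Afsari's coefficients need in order to be defined. Put $r_{ij}=((U^{-1}R_lU^{-\top})_{ij})_{l=1}^L$. Afsari's matrix $E'$ \cite{afsari08} has zero diagonal and is determined by
\begin{align}
E'_{ij}\lambda_j+E'_{ji}\lambda_i+r_{ij}\ \perp\ \lambda_i,\lambda_j\qquad(i\ne j). \label{eq:afsari}
\end{align}
Solving this $2\times2$ system gives the formula in \cite[Lemma 2]{kcl}. The bound stated there is
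\begin{align}
\|\ut_j-u_j\|\le\e\Big(\sum_i(E'_{ij})^2\Big)^{1/2}+o(\e). \label{eq:abound}
\end{align}

This bound can fail at the Jacobi limit, even when $U$ is orthogonal. Take $d=L=2$ and
\[
U=I,\quad \lambda_1=(1,0),\quad\lambda_2=(0,1),\quad R_1=\Delta_{12}+\Delta_{21},\quad R_2=I,\quad M=M_1 .
\]
Then $r_{12}=\lambda_1$, so $E'_{12}=0$ and \eqref{eq:abound} would give $\|\ut_2-u_2\|=o(\e)$. But $E_{12}=\frac12$, so Theorem~\ref{thm:main} gives $\|\ut_2-u_2\|=\e/2+O(\e^2)$.

To attain \eqref{eq:abound}, we use QRJ1D \cite{afsari06}, in the form given in \cite{kcl}. Its \emph{moves} multiply $V$ on the right by a rotation $G_{ij}(s)$ or by a shear $I+s\Delta_{ij}$, where $i<j$ and $s$ minimizes $F$. The argument of Section~\ref{sec:main} applies once the terms of $\Phi$ are weighted.

\begin{theorem}\label{thm:non}
Suppose that $U^\top V_0=I+O(\e)$, with diagonal entries $1+O(\e^2)$, and that each move is used infinitely often. For small $\e$, QRJ1D converges to a matrix $V_\infty$, and $\Ut=V_\infty^{-\top}$ satisfies
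\[
\Ut=U(I-\e E')+O(\e^2).
\]
\end{theorem}

If $U$ is orthogonal and \eqref{eq:gap} holds, the eigenvectors of $M$ are such a starting point by Lemma~\ref{lem:start}, and we obtain \eqref{eq:abound}. For general $U$ we obtain \eqref{eq:abound} with a factor $\|U\|$ on the right.

\begin{proof}
Replacing $V$ by $U^\top V$ and $M_l$ by $U^{-1}M_lU^{-\top}$, we may assume $U=I$. Let $p$ now range over moves, with matrices $G_p(s)$ and optimal parameters $\theta_p$. Put $z_p=\lambda_i-\lambda_j$ for the rotation on $(i,j)$, and $z_p=\lambda_i$ for the shear.

Formulas \eqref{eq:angle} and \eqref{eq:a} did not use the orthogonality of $V$. A shear adds $sa_{mi}$ to $a_{mj}$ for each $m\ne j$, so its optimal parameter is
\[
-\sum_{m\ne j}\ip{a_{mj}}{a_{mi}}\Big/\sum_{m\ne j}\|a_{mi}\|^2 .
\]
For both kinds of move, $\theta_p$ is therefore smooth near $(I,0)$, and
\begin{align}
\theta_p(I+X)=-\frac{\ip{X_{ij}\lambda_i+X_{ji}\lambda_j+\e r_{ij}}{z_p}}{\|z_p\|^2}+O(\|X\|^2+\e^2). \label{eq:lin2}
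\end{align}
Let $p'$ be the other move on the same pair. The vectors $z_p$ and $z_{p'}$ are linearly independent, so at $(I,0)$ formula \eqref{eq:lin2} gives
\[
\sum_{q\ne p}\|z_q\|\,|\partial_p\theta_q|=\frac{|\ip{z_p}{z_{p'}}|}{\|z_{p'}\|}<\|z_p\| .
\]
Choose $c>0$ and $0<\rho\le1$ so that, for every $p$, the left side is at most $\|z_p\|-2c$ whenever $\|V-I\|\le\rho$ and $\e\le\rho$. Put $\Psi=c^{-1}\sum_p\|z_p\|\,|\theta_p|$, and note that $\Psi\ge2|\theta_p|$.

Suppose $\|V-I\|+\Psi(V)\le\rho$. The arc of a move stays in this region, because $\|VG_p(s)-V\|\le2|s|$. The move sets $\theta_p$ to zero, so as in Lemma~\ref{lem:descent},
\[
\|V^+-V\|\le2|\theta_p(V)|\le\Psi(V)-\Psi(V^+).
\]
Since $\Psi(V_0)=O(\e)$, the iterates stay within $O(\e)$ of $I$, and the absolute parameters of all the moves sum to $O(\e)$. The iterates thus converge to a point $I+X$ at which every $\theta_p$ vanishes.

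Each $G_p'(0)$ has zero diagonal, so a move changes the diagonal of $V$ by $O(\e|\theta_p|)$. Hence $X_{ii}=O(\e^2)$. The vectors $z_p,z_{p'}$ span the same plane as $\lambda_i,\lambda_j$, so comparing \eqref{eq:lin2} with \eqref{eq:afsari} gives $X_{ji}=\e E'_{ij}+O(\e^2)$ for $i\ne j$. Therefore $(I+X)^{-\top}=I-\e E'+O(\e^2)$. \qed
\end{proof}

\end{document}
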